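# How Much Foresight Does It Take to Build a Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** How patient must agents be to build a network when no link pays for itself? Does it help to form links that are meant to be broken? We answer both questions for the heterogeneous connections model with $N$ agents, where $N$ is large, a link costs more than the value of any one agent, and meeting probabilities are within constant factors of uniform. The discount rate has a sharp threshold at $\kappa\lambda\ln N$. Here $\lambda$ is the largest eigenvalue of the matrix of meeting probabilities and $\kappa$ is an explicit function of the spatial discount. At higher rates, every attempt to leave the empty network lowers expected welfare, and no equilibrium forms a link. At lower rates, with complete monitoring, every network that could persist once in place can also be reached in equilibrium. This remains true when types are private and are revealed by linking. Temporary links are necessary to attain the threshold. For networks of bounded degree, doing without them lengthens the required horizon by a factor of order at least $N$.

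## 1 Introduction

A network can benefit all its members even though each link, taken alone, is a loss. Myopic agents never start such a network. Song and van der Schaar [7] show that foresighted agents can: any network that gives everyone a positive payoff is the limit of an equilibrium, if the discount factor $\gamma$ is close enough to one. In their equilibrium the agents form the links of the target network as opportunities arise, and refuse all others.

In a large population, most meetings are between the wrong people. The few agents who have formed the right links must then pay for them through a long wait. This suggests a question. Can agents manage with less patience by forming the wrong links on purpose, as scaffolding? If so, how little patience is enough?

We study this question in the connections model of [7], for large $N$, when the link cost exceeds the value of every agent. One pair meets in each period, with probabilities within constant factors of uniform. Let $\lambda$ be the largest eigenvalue of the matrix of these probabilities, let $\delta$ be the spatial discount, and put
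$$\kappa=\max_{x>1}\frac{\ln(\delta x)}{x\ln x}.$$
The critical discount rate is
$$1-\gamma=\lambda\big(\kappa\ln N+O(\ln\ln N)\big).$$

Four theorems make this precise. Theorem 1 concerns agents who are less patient than this. Any way of forming links from the empty network has negative expected welfare, so no equilibrium forms a link, whatever the monitoring structure.

Theorem 2 concerns agents who are more patient. Under complete monitoring it characterizes the equilibrium limits exactly, at the given discount factor. A network can be reached if and only if no agent in it would gain by cutting some of her links and then being excluded forever. In particular, an asymptotically efficient network can be reached. Self-interested agents therefore need, to first order, no more patience than a planner.

Theorem 3 shows that scaffolding is necessary. Near the threshold, no non-empty network can be reached by forming only its own links. For a target of bounded degree, strategies of that kind require a horizon $1/(1-\gamma)$ of order at least $N^2/\ln N$, compared with $N/\ln N$ when temporary links are used.

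Theorem 4 shows that private types, revealed by linking, leave the threshold unchanged. Under strict incentives it gives convergence after every history.

The leading term of the threshold does not depend on the link cost, the types or the target. The critical horizon is also short. With uniform meetings it is about $N/(2\kappa\ln N)$ periods, a vanishing fraction of the $N/2$ periods that an agent expects to wait for her own next meeting.

Section 2 reviews related work and Section 3 sets out the model. Sections 4 and 5 treat the two sides of the threshold. Section 6 examines temporary links and comparative statics. Section 7 treats incomplete information, and Section 8 concludes.

## 2 Literature Review

The connections model is due to Jackson and Wolinsky [6], and the random meeting process to Watts [10]. Watts [11] considers the cost range studied here, in which a first link costs more than it yields, and shows that non-myopic agents can form a circle. Deroïan [3] also studies farsighted formation of a communication network. Dutta, Ghosal and Ray [4] give a general model with discounting, in which efficient networks may or may not be reached.

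The closest work is Song and van der Schaar [7]. Like the folk theorem of Dutta [5], their convergence theorems fix the game and take $\gamma$ close to one. They allow more general payoffs than we do, but do not determine how much patience is necessary. We use their game, their notions of convergence and their punishment, in which everyone withdraws for $K$ periods. Their construction for private types uses temporary links to reveal types and to reward revelation. Our temporary links serve to bring indirect benefits forward in time. They also ask how the meeting process affects the required patience, and our formula answers this asymptotically for the class of processes considered here.

More recently, Betancourt [1] studies phase transitions in a stochastic formation process, including one with forward-looking agents. Sun, Zhao and Zhou [9] study a planner who chooses which link to add in each period. We know of no earlier sharp threshold for the patience needed to form a large network through random meetings.

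Two of our tools come from random graph theory. Typical distances in sparse inhomogeneous random graphs are governed by a leading eigenvalue (Bollobás, Janson and Riordan [2]). Lemma 2 is a weak form of this fact, which we prove by the standard second moment method. The proof of Theorem 1 tracks a distance-discounted version of the susceptibility, a statistic that Spencer and Wormald [8] use to analyze controlled graph processes.

## 3 Model

### 3.1 Network Topology and Payoff Structure

There are $N$ agents. A network $g$ is a set of unordered pairs of agents, called links. We write $m(g)$ for its number of links, $N_i(g)$ for the neighbors of $i$, and $d_{ij}$ for the distance between $i$ and $j$. Paths do not repeat agents.

Agent $j$ has type $\theta_j$ and value $f_j=f(\theta_j)$. With $\delta\in(0,1)$ and $\delta^\infty=0$, the one-period payoff of agent $i$ is
$$u_i(g)=B_i(g)-c\,|N_i(g)|,\qquad B_i(g)=\sum_{j\ne i}\delta^{d_{ij}-1}f_j .$$
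Throughout the paper we assume
$$0<\underline f\le f_j\le\bar f<c\quad\text{for every }j.$$
Some such restriction is needed for our question, since two agents whose values exceed $c$ are willing to link at any discount factor.

### 3.2 Dynamic Network Formation Game

The initial network is $g(0)=\varnothing$. In each period $t\ge1$ a pair $\phi(t)$ is selected, independently of the past. Pair $ij$ is selected with probability $p_{ij}$, where
$$a/N^2\le p_{ij}\le b/N^2$$
for fixed $a,b>0$. The game in [7] is the uniform case.

The agents then move simultaneously. The selected pair may link by mutual consent, and any agent may sever any of her links. If the resulting network is $g(t)$, agent $i$ receives $u_i(g(t))$. Payoffs are discounted by $\gamma\in(0,1)$. Types are commonly known until Section 7.

Monitoring is *complete* if, before moving, everyone observes all earlier networks and all selected pairs, including the current one. An *equilibrium* is a profile of pure strategies that depend on this public history and are mutual best responses after every history. Our impossibility results hold for all Nash equilibria, pure or mixed, under any monitoring structure.

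Following [7], the process *converges weakly* to $g$ if, with probability one, $g(t)=g$ for all large $t$. It *converges strongly* if this holds following every finite history.

**Definition 1 (Plan).** A *plan* is a random sequence of networks with $g(0)=\varnothing$ and $g(t)\subset g(t-1)\cup\{\phi(t)\}$, such that the selections after period $t$ are independent of the history through $t$. It lies *inside* a network $\Gamma$ if $g(t)\subset\Gamma$ for all $t$ almost surely.

Every strategy profile induces a plan.

### 3.3 The Critical Discount Rate

The parameters $\delta,c,\underline f,\bar f,a,b$ are fixed. The letter $C$ denotes a positive constant that depends only on them and may change between occurrences. "Large $N$" means larger than a bound that depends only on them.

Let $P=(p_{ij})$, with zero diagonal, and let $\lambda$ be its largest eigenvalue. For large $N$ there is a vector $v$ with
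$$Pv=\lambda v,\qquad 1\le v_i\le C,\qquad\text{and}\qquad 2/N\le\lambda\le b/N. \tag{1}$$
Indeed, $\lambda$ lies between the average row sum $2/N$ and the largest row sum. If the positive eigenvector is scaled to have sum $N$, then $a(N-v_i)/N^2\le\lambda v_i\le b/N$. Hence $a/(2b)\le v_i\le b/2$, and we rescale.

For $x>1$ put $\alpha(x)=\ln(\delta x)/\ln x$, so that
$$N^{\alpha(x)}=N\delta^{\ln N/\ln x}.$$
The function $\alpha(x)/x$ is positive exactly when $x>1/\delta$, and it tends to zero at infinity. It therefore has a maximum $\kappa>0$, attained at some $x^*>1/\delta$. Define
$$\rho_\pm=\lambda(\kappa\ln N\pm3\ln\ln N).$$

These quantities have a simple interpretation. If every meeting produces a link, then after $x/\lambda$ periods typical distances are about $\ln N/\ln x$. An agent's benefit is then about $N^{\alpha(x)}$, and it is discounted by about $e^{-(1-\gamma)x/\lambda}$. The product is large for some $x$ when $1-\gamma$ is below $\kappa\lambda\ln N$.

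## 4 Network Formation with Impatient Agents

**Theorem 1.** *Let $N$ be large and $1-\gamma\ge\rho_+$. In every plan that forms a link with positive probability, the expected sum of the agents' discounted payoffs is negative. Consequently, in every Nash equilibrium the network remains empty almost surely.*

The calculation above does not prove this. A planner could try a few links, drop them quickly if the next meetings are unpromising, and continue only after good luck. Her costs can be arbitrarily small, so we must show that her indirect benefits are small *relative to those costs*. We do so by stopping the process when the network first becomes substantial. The discounted probability of reaching that point is bounded in terms of the cost incurred, and the benefits that follow are too small to repay it.

**Proof.** Let $d'_{ij}$ be the length of a shortest path from $i$ to $j$ that has at least two links. Summing over ordered pairs, define
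$$Y(g)=\sum_{i\ne j}\delta^{d_{ij}},\qquad Q(g)=\sum_{i\ne j}\delta^{d'_{ij}}.$$
Both are nondecreasing in $g$, and $Q\le Y\le2m+Q$. Separating direct from indirect benefits gives
$$\sum_i u_i(g)\le-2(c-\bar f)\,m(g)+(\bar f/\delta)\,Q(g).$$
For a plan, write $m_t,Y_t,Q_t$ for the values at $g(t)$, and set
$$\mathcal M=\mathbb E\sum_t\gamma^tm_t,\qquad \mathcal Q=\mathbb E\sum_t\gamma^tQ_t,\qquad \varepsilon=\delta(c-\bar f)/\bar f.$$
Then
$$\mathcal Q\le\varepsilon\mathcal M\quad\Longrightarrow\quad \mathbb E\sum_t\gamma^t\sum_iu_i(g(t))\le-(c-\bar f)\mathcal M. \tag{2}$$

We establish the left-hand inequality in a form that will be used again in Section 6. Let $P_\Gamma$ be $P$ with the entries outside $\Gamma$ set to zero.

**Lemma 1.** *Let $N$ be large. Suppose that $P_\Gamma v\le\ell v$ for some $\ell\in[\lambda/2,\lambda]$, and that $1-\gamma\ge\ell(\kappa\ln N+3\ln\ln N)$. Then every plan inside $\Gamma$ satisfies $\mathcal Q\le\varepsilon\mathcal M$.*

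**Proof.** By (1), $\ell\ge1/N$ and $1-\gamma\ge\kappa\ln N/N$. Let $A\ge1$ be a constant to be chosen at the end. The constants $C$ below do not depend on $A$, and $N$ is taken large given $A$. Put $Z=AN/\ln N$, and let $T$ be the first period with $Y_T\ge Z$. Terms containing $\gamma^T$ are zero when $T=\infty$.

*Step 1: the effect of one link.* Put $\chi_i=\sum_{j\ne i}\delta^{d_{ij}}$, so that $\sum_i\chi_i=Y$. A path from $i'$ to $j'$ that crosses a new link from $i$ to $j$ has length at least $d_{i'i}+1+d_{jj'}$. Summing over endpoints and both directions, we obtain
$$Y(g+ij)\le Y(g)+2(1+\chi_i)(1+\chi_j),$$
$$Q(g+ij)\le Q(g)+2(\chi_i+\chi_j+\chi_i\chi_j).$$
The second bound omits $(i',j')=(i,j)$, because that path has only one link. Averaging it over the selected pair gives, whenever $Y(g)\le N$,
$$\mathbb E\,Q(g+\phi)\le Q+\frac b{N^2}(2NY+Y^2)\le Q+\frac{3b}N(2m+Q). \tag{3}$$
The triangle inequality gives $\chi_i^2\le Y+\chi_i\le2Y$. The first bound therefore implies $Y(g+ij)\le9Y(g)+4$, and so $Y_T\le10Z$.

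*Step 2: before $T$.* Apply (3) in each period $t<T$ and sum the increments of $\gamma^tQ_t$. This yields
$$\mathbb E[\gamma^TQ_T]+\Big(1-\gamma-\frac{3b}N\Big)\mathbb E\sum_{t<T}\gamma^tQ_t\le\frac{6b}N\mathcal M .$$
Hence
$$\mathbb E\sum_{t<T}\gamma^tQ_t\le\frac{C\mathcal M}{\ln N},\qquad \mathbb E[\gamma^TQ_T]\le\frac{C\mathcal M}N. \tag{4}$$
At most one link is added per period, so $\sum_{t\le T}\gamma^tm_t\ge\gamma^Tm_T^2/2$. Thus $\mathbb E[\gamma^Tm_T^2]\le2\mathcal M$. At time $T$, either $Q_T\ge Z/2$ or $m_T\ge Z/4$. Since $Z\le N$, it follows that
$$\mathbb E\,\gamma^T\le C\mathcal M/Z^2. \tag{5}$$

*Step 3: after $T$.* Condition on the history through $T<\infty$, and write $\mathbb E_T$ for the conditional expectation. Let $J=(\delta^{d_{ij}})$ be computed in $g(T)$. Its diagonal entries are one and its other entries sum to $Y_T\le 10Z$. By (1),
$$P_\Gamma Jv\le\ell v+\frac{CZ}{N^2}\mathbf 1\le\ell'v,\qquad\text{where }\ \ell'=\ell\Big(1+\frac{CA}{\ln N}\Big).$$
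Therefore $\mathbf 1^{\top}J(P_\Gamma J)^k\mathbf 1\le CN(\ell')^k$ for every $k$.

Consider a shortest path in $g(T+\tau)$ that has exactly $k$ links outside $g(T)$. These are distinct links of $\Gamma$, each selected in the last $\tau$ periods, and the rest of the path lies in $g(T)$. Any $k$ specified distinct pairs are all selected in those periods with probability at most the product of the numbers $\tau p_{ij}$. Hence, for $k\ge1$, the pairs of agents joined by such a path contribute at most $\delta^k\mathbf 1^\top J(\tau P_\Gamma J)^k\mathbf 1$ to $\mathbb E_TY_{T+\tau}$. A pair with $k>k_0$ contributes at most $\delta^{k_0+1}$. With $y=\ell'\tau$ we obtain, for every integer $k_0\ge0$,
$$\mathbb E_TY_{T+\tau}\le10Z+CN\sum_{k=1}^{k_0}(\delta y)^k+N^2\delta^{k_0+1}. \tag{6}$$

Let $y_0=\delta^{-1/2}>1$. If $y\le y_0$, let $k_0\to\infty$. The last two terms of (6) are then at most $CNy$.

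If $y>y_0$, take $k_0=\lfloor\ln N/\ln y\rfloor\le C\ln N$. Each $(\delta y)^k$ with $k\le k_0$, and also $N\delta^{k_0+1}$, is at most $\max\{1,N^{\alpha(y)}\}\le N^{\kappa y}$. The last two terms are then at most $CN^{1+\kappa y}\ln N$. Moreover, the assumption on $\gamma$ gives
$$\gamma^\tau N^{\kappa y}\le\exp\big(-y(3\ln\ln N-CA)\big).$$
The values of $y$ are spaced $\ell'\ge1/N$ apart. Summing over $\tau$ therefore gives
$$\sum_{\tau\ge0}\gamma^\tau\mathbb E_TY_{T+\tau}\le\frac{10Z}{1-\gamma}+\frac{CN\ell'}{(1-\gamma)^2}+Ce^{CA}N^2(\ln N)^{1-3y_0}.$$
Since $1-3y_0<-2$, for large $N$ the right-hand side is at most $CAN^2/(\ln N)^2=CZ^2/A$.

Combining this bound with (4), (5) and $Q\le Y$, we get
$$\mathcal Q\le\Big(\frac C{\ln N}+\frac CA\Big)\mathcal M.$$
Choose $A$, and then $N$, large enough that the bracket is at most $\varepsilon$. ∎

Apply Lemma 1 with $\Gamma$ the complete network and $\ell=\lambda$. By (2), expected welfare is negative whenever $\mathcal M>0$. Each agent can secure zero by refusing all links, so $\mathcal M=0$ in every Nash equilibrium. ∎

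Because the obstacle is negative total welfare, transfers among the agents could not compensate everyone for starting a network.

## 5 Network Convergence Theorem with Scaffolding

### 5.1 Self-Enforcing Networks

Let $w_i(g)$ be the largest one-period payoff that agent $i$ can obtain by deleting a subset of her links in $g$. The subset may be empty or contain all her links, so $w_i(g)\ge\max\{u_i(g),0\}$.

**Definition 2 (Self-enforcing network).** A network $g$ is *self-enforcing* if
$$u_i(g)\ge(1-\gamma)\,w_i(g)\quad\text{for every }i.$$
It is *strictly self-enforcing* if the inequality is strict for every agent who has a link.

This is the condition for $g$ to persist under the threat of permanent exclusion. It does not refer to the way $g$ is formed.

The next notion affects only the speed of convergence. Call $g$ *slack* if every agent either has at most $N/\ln N$ links or has payoff at least $N^{2/3}$.

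### 5.2 Construction of Equilibrium Strategies

Fix a target $g$ and put $D=\lceil\ln N\rceil$. We use three temporary networks.

- The *acquaintance network* $S_t$. It contains $ij$ if some meeting of $i$ and $j$ is among the last $D$ meetings of $i$ and among the last $D$ meetings of $j$, up to and including period $t$. Its degrees are at most $D$, and $\phi(t)\in S_t\subset S_{t-1}\cup\{\phi(t)\}$.
- A *tree* $g^1$ spanning all agents, with degrees at most $D$ and diameter $O(\ln N/\ln\ln N)$. A balanced $(D-1)$-ary tree will do.
- A *grid* $g^2$. Place the agents row by row in an array with $\lceil\sqrt N\rceil$ columns, and link those who share a row or a column. Its degrees are at most $2\sqrt N$ and its diameter is two.

The plan has four stages and keeps a record $R$, which is a set of pairs. It starts in stage 1 with $R=\varnothing$. In stages 1–3, each period begins by adding the selected pair to $R$. If $R$ then contains every pair, the stage increases by one and $R$ is emptied. After this update, the network prescribed for the period is as follows.

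| Stage | Prescribed network |
|---|---|
| 1 | $S_t\cup(g^1\cap R)$ |
| 2 | $S_t\cup g^1\cup(g^2\cap R)$ |
| 3 | $S_t\cup g^2\cup(g\cap R)$ |
| 4 | $g$ |

If $g$ is not slack, we change the updating of $R$ in stage 3. Enumerate all pairs as $e_1,e_2,\dots$. When $R=\{e_1,\dots,e_k\}$, add $e_{k+1}$ if it is the selected pair, and empty $R$ otherwise. Unfinished versions of $g$ are then present only rarely.

Each prescribed network is contained in the previous one together with the selected pair, so this is a plan. It reaches stage 4 almost surely. Leaving a stage requires one particular pair to be selected, so in any period the conditional probability of a change of stage is at most $b/N^2$.

The strategy profile $s^K$, for $1\le K\le\infty$, is the following. Each agent consents to exactly her links in the prescribed network. If the realized network ever differs from the prescribed one, the empty network is prescribed for the next $K$ periods. The plan then restarts in stage 1, with all earlier meetings forgotten.

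### 5.3 The Convergence Theorem

**Theorem 2.** *Let $N$ be large, let $1-\gamma\le\rho_-$, and let monitoring be complete. For every network $g$:*

*a. Some equilibrium converges weakly to $g$ if and only if $g$ is self-enforcing.*

*b. If $g$ is strictly self-enforcing, some equilibrium converges strongly to $g$.*

*c. If $g$ is also slack, the equilibria in (a) and (b) can be chosen to settle on $g$ within $O(N^2\ln N)$ periods from the start, in expectation.*

The target is completed far beyond the horizon of an agent near the threshold, so it cannot be her reason for cooperating. Instead, the prospect of the acquaintance network pays for the first links. That network supports the agents while the tree is built, the tree supports them while the grid is built, and the grid supports them while the target is built.

**Proof.** We first show that random meetings create short paths.

**Lemma 2.** *Let $L=\lceil x^*/\lambda\rceil$ and $k=\lceil\ln N/\ln x^*\rceil$. Let $\Gamma$ be the network of pairs selected in $L$ consecutive periods. For large $N$, any two agents are within distance $k$ in $\Gamma$ with probability at least $1/C$.*

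**Proof.** Replace $L$ by a Poisson number of meetings with mean $(x^*/\lambda)(1-N^{-1/3})$. By Chebyshev's inequality, this number is at most $L$ with probability $1-o(1)$. Links now appear independently, and $ij$ appears with probability at least
$$W_{ij}=yp_{ij}/\lambda,\qquad\text{where }\ y=x^*(1-2N^{-1/3}).$$
It suffices to treat independent links with probabilities exactly $W_{ij}$. The off-diagonal entries of $W$ lie between $1/(CN)$ and $C/N$. Also $Wv=yv$, $N/2\le y^k\le x^*N$, and $y$ is bounded away from one. By (1),
$$(W^n)_{ij}\le\frac CN(W^{n-1}\mathbf 1)_i\le\frac{Cy^n}N\qquad(n\ge1). \tag{7}$$

Fix $i\ne j$ and let $X$ count the paths of length $k$ from $i$ to $j$. Consider the Markov chain that starts at $i$ and moves from $h$ to $h'$ with probability $W_{hh'}v_{h'}/(yv_h)\le C/N$. With probability $1-O(k^2/N)$, its first $k-1$ steps avoid $j$ and repeat no agent. The product of the entries of $W$ along such a trajectory is at least $y^{k-1}/C$ times the probability of the trajectory. Adding a last link to $j$ gives
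$$\mathbb EX\ge y^{k-1}/(CN)\ge1/C.$$

Now condition on the presence of one such path $\pi$. Any other such path consists of segments of $\pi$ and $r\ge1$ detours. A detour has its ends on $\pi$, has no inner agent on $\pi$, and uses no link of $\pi$. The ordered list of detours determines the path.

If $r=1$, the path shares its first $s$ and last $s'$ links with $\pi$, for some $s,s'\ge0$. By (7), the expected number of these paths is at most
$$\sum_{s,s'\ge0}Cy^{k-s-s'}/N\le C.$$
If $r\ge2$, there are at most $(k+1)^{3r}$ choices for the ends and lengths of the detours. By (7), each choice contributes at most $y^k(C/N)^r$. The total over $r\ge2$ is $O(k^6/N)$.

Thus $\mathbb EX^2\le C\,\mathbb EX$, and $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge1/C$. ∎

Let $V_i^\gamma(t)=\mathbb E_t\sum_{\tau\ge0}\gamma^\tau u_i(g(t+\tau))$ be the continuation payoff along the plan, given the selections through period $t$.

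**Lemma 3.** *Let $N$ be large, $1-\gamma\le\rho_-$, and $u_i(g)\ge0$ for all $i$. Whenever the plan is in stage 1, 2 or 3, we have $V_i^\gamma(t)\ge N\ln N$ for all $i$.*

**Proof.** We begin with one-period payoffs.

In stage 1, degrees are at most $2D$, so $u_i\ge B_i(S_t)-2cD$.

In stage 2, the tree gives $B_i\ge N^{1-o(1)}$ and degrees are $O(\sqrt N)$, so $u_i\ge\sqrt N$.

In stage 3, the network has diameter at most two. If $R=\varnothing$, degrees are $O(\sqrt N)$ and again $u_i\ge\sqrt N$. For any $R$,
$$u_i\ge\Big[\delta\sum_{j\ne i}f_j-\sum_{j\in N_i(g)}\big(c-(1-\delta)f_j\big)\Big]-c(D+2\sqrt N).$$
The bracket is at least $u_i(g)$, and it is also at least $\delta\underline f(N-1)-c|N_i(g)|$. So if $g$ is slack, $u_i\ge\sqrt N$ throughout stage 3.

If $g$ is not slack, call a period of stage 3 *exceptional* when $R\ne\varnothing$. Given the past, a period is exceptional with probability at most $b/N^2$. The payoff in such a period is at least $-cN$.

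In stage 4, payoffs are nonnegative.

Now take the discount factor $\gamma_0=1-\rho_-$, and put $H=\lceil1/\rho_-\rceil$. Then $H$ has order $N/\ln N$ and $\gamma_0^H\ge1/C$. The expected discounted sum of the negative parts of $i$'s payoffs, from period $t$ on, is at most
$$cN+\frac{2cD+cb/N}{\rho_-}\le CN. \tag{8}$$
We bound the positive parts in two cases.

*The plan is in stage 2 or 3.* In each of the next $H$ periods, $u_i\ge\sqrt N$ with probability at least $1-(H+1)b/N^2$. These periods contribute at least $N^{3/2}/(C\ln N)$.

*The plan is in stage 1.* Let $\mathcal E$ be the event that in the next $L+H=O(N)$ periods the stage does not change and no agent is selected more than $D$ times. Its complement has probability at most $C/N+NC^D/D!=o(1)$.

Let $\Gamma$ consist of the pairs selected in periods $t+1,\dots,t+L$. On $\mathcal E$ we have $\Gamma\subset S_{t+\tau}$ for $L\le\tau\le L+H$, whatever happened up to period $t$. By Lemma 2,
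$$\mathbb E_t[\mathbf 1_{\mathcal E}B_i(\Gamma)]\ge(N-1)\underline f\,\delta^{k-1}\big(1/C-o(1)\big)\ge N^{\kappa x^*}/C.$$
This dominates the cost $2cD$. Moreover,
$$\gamma_0^L=(1+o(1))\,N^{-\kappa x^*}(\ln N)^{3x^*}.$$
The periods with $L\le\tau\le L+H$ therefore contribute at least $H(\ln N)^{3x^*}/C\ge N(\ln N)^2/C$.

In both cases, subtracting (8) proves the lemma for $\gamma_0$. In particular, $V_i^{\gamma_0}\ge0$ in every period of the plan, including those of stage 4. For $\gamma>\gamma_0$, subtract the recursions for the two continuation payoffs and iterate. This gives the standard identity
$$V_i^\gamma(t)=V_i^{\gamma_0}(t)+(\gamma-\gamma_0)\sum_{\tau\ge1}\gamma^{\tau-1}\mathbb E_tV_i^{\gamma_0}(t+\tau).$$
Hence $V_i^\gamma(t)\ge V_i^{\gamma_0}(t)$. ∎

Let $g$ be self-enforcing, so that $u_i(g)\ge0$ for all $i$. We check one-period deviations from $s^K$. Since the other agents refuse all unprescribed links, a deviator can change the outcome only by removing prescribed links of her own. In particular, she cannot change it during a punishment. If she does change it, her payoff from later periods is at most
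$$\eta_K=\gamma^{K+1}\bar fN/(1-\gamma),\qquad\text{with }\eta_\infty=0.$$

In stages 1–3 such a deviation yields at most $\bar fN+\eta_K$. By Lemma 3 it is unprofitable if $\eta_K\le1$.

In stage 4 only an agent with a link can change the outcome. She obtains at most $w_i(g)+\eta_K$, compared with $u_i(g)/(1-\gamma)$ from conforming.

Thus $s^\infty$ is an equilibrium, and it converges weakly to $g$. If $g$ is strictly self-enforcing, $s^K$ is an equilibrium for large finite $K$. Every punishment then ends, so convergence is strong. This proves (b) and sufficiency in (a).

For necessity, take an equilibrium that converges weakly to $g$. Let agent $i$ conform before period $t$, additionally refuse in period $t$ the links whose deletion attains $w_i(g)$, and refuse all links afterwards. As $t\to\infty$, her expected payoff from period $t$ on, discounted to $t$, tends to $w_i(g)$. From conforming it tends to $u_i(g)/(1-\gamma)$. Earlier payoffs are unchanged, so $g$ is self-enforcing.

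Finally, if $g$ is slack, each of the first three stages ends once every pair has been selected during it. A stage lasts more than $n$ periods with probability at most $N^2e^{-an/N^2}$. This proves (c). ∎

The order in (c) is best possible for connected targets, since at least $N-1$ specified pairs must meet. For targets that are not slack, our construction converges extremely slowly.

**Corollary 1.** *Under the assumptions of Theorem 2, some equilibrium converges strongly to a network in which every agent receives a fraction $1-O(N^{-1/2})$ of her largest payoff in any network.*

**Proof.** Since $f_j<c$, no network gives agent $i$ more than $\delta\sum_{j\ne i}f_j$. The grid gives her at least this amount minus $2c\sqrt N$. It is therefore strictly self-enforcing, and Theorem 2(b) applies. ∎

As the discount rate falls from $\rho_+$ to $\rho_-$, the best long-run equilibrium welfare thus rises from zero to asymptotically the efficient level, although $\rho_+/\rho_-\to1$.

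## 6 Determinants of the Required Patience

### 6.1 Necessity of Temporary Links

Call a Nash equilibrium *direct* for $g$ if it converges weakly to $g$ and its plan lies inside $g$. The equilibrium of [7, Theorem 1], started from the empty network, is direct.

**Theorem 3.** *There are constants $\beta<1$ and $C$ such that the following holds for large $N$. If a non-empty network $g$ of maximum degree $\Delta$ has a direct equilibrium, then*
$$1-\gamma<\min\Big\{\beta\rho_+,\ \frac{C\Delta\ln N}{N^2}\Big\}.$$

The first bound holds because no agent can afford to link to nearly everyone. A direct equilibrium must therefore waste a fixed share of her meetings. The second bound measures the larger waste when the target is sparse.

**Proof.** The equilibrium plan has $\mathcal M>0$ and nonnegative expected welfare. By (2), $\mathcal Q>\varepsilon\mathcal M$.

The necessity argument in Theorem 2(a) applies to any Nash equilibrium at any discount factor, so $u_i(g)\ge0$ for all $i$. Since $u_i(g)\le\delta\bar fN-(c-(1-\delta)\bar f)|N_i(g)|$, we have
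$$\Delta\le\beta_0N,\qquad\beta_0=\frac{\delta\bar f}{c-(1-\delta)\bar f}<1.$$
Each agent thus has at least $(1-\beta_0)N/2$ non-neighbors. By (1),
$$(P_gv)_i\le\lambda v_i-\frac{a(1-\beta_0)}{2N}\le\beta\lambda v_i$$
for a constant $\beta\in[1/2,1)$. Lemma 1 with $\Gamma=g$ and $\ell=\beta\lambda$ now gives $1-\gamma<\beta\rho_+$.

For the second bound, let $X_k(t)$ count the paths of length $k$ in $g(t)$. Put $k_0=\lceil3\ln N/\ln(1/\delta)\rceil$ and $p=b/N^2$. Since $N^2\delta^{k_0}\le1/N$,
$$Q_t\le2\sum_{k=2}^{k_0}X_k(t)+m_t/N.$$

Date each link of $g(t)$ by the period in which it was last created. Distinct links have distinct dates. Suppose the second oldest link of a path has date $s+1$. Then the oldest link belongs to $g(s)$, the second oldest is selected in period $s+1$, and the other $k-2$ are selected in periods $s+2,\dots,t$.

A given link lies on at most $k\Delta^{k-1}$ paths of length $k$ in $g$, and on each there are $k-1$ choices for the second oldest link. Writing $(n)_j=n(n-1)\cdots(n-j+1)$, we get
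$$\mathbb EX_k(t)\le\sum_{s<t}\mathbb E[m_s]\,k(k-1)(\Delta p)^{k-1}(t-s-1)_{k-2}.$$
Now $\sum_{n\ge0}\gamma^n(n)_{k-2}\le(k-2)!/(1-\gamma)^{k-1}$ and $k!\le k^{k-1}$. Therefore, for $2\le k\le k_0$,
$$\sum_t\gamma^t\,\mathbb EX_k(t)\le z^{k-1}\mathcal M,\qquad\text{where }\ z=\frac{k_0\Delta p}{1-\gamma}.$$
If $z\le\min\{1/2,\varepsilon/8\}$, then $\mathcal Q\le(4z+1/N)\mathcal M\le\varepsilon\mathcal M$, a contradiction. So $z$ exceeds this constant, which is the second bound. ∎

For large $N$ the interval $[\beta\rho_+,\rho_-]$ is non-empty. When $1-\gamma$ lies in it and monitoring is complete, every non-empty self-enforcing network can be reached in equilibrium, and none can be reached directly.

**Example 1.** Suppose $\underline f>(1-\delta)c$, and let $g$ be a circle through all agents, the shape studied by Watts [11]. For large $N$, its payoffs are bounded below by a positive constant, and $w_i(g)\le2\bar f/(1-\delta)$. By Theorem 2, the circle can be reached with a horizon of order $N/\ln N$. By Theorem 3, forming only the links of the circle requires a horizon of order at least $N^2/\ln N$.

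### 6.2 Effect of Spatial Discount and Meeting Process

The constant $\kappa$ is strictly increasing in $\delta$, because $\ln(\delta x)/(x\ln x)$ is. It satisfies $0<\kappa<\delta$ and tends to one as $\delta\to1$. Slower spatial decay thus substitutes for patience.

The meeting process enters the leading term only through $\lambda$. We have $\lambda\ge2/N$, with equality exactly when all agents are selected equally often. To first order, uniform meetings therefore demand the most patience.

For instance, let $p_{ij}$ be proportional to $\sigma_i\sigma_j$, where the activity levels $\sigma_i$ lie between two positive constants. Then
$$\lambda\sim\frac{2\sum_i\sigma_i^2}{(\sum_i\sigma_i)^2}.$$
Relative to uniform meetings, the critical horizon is divided by one plus the squared coefficient of variation of activity.

## 7 Network Convergence Theorem with Incomplete Information

Now let the type vector $\bar\theta$ be drawn from a common prior on $\Theta^N$, independently of the meetings. The set $\Theta$ is finite, and every type has a value in $[\underline f,\bar f]$. As in [7], an agent knows her own type and learns the type of anyone she links to. Strategies may depend on this information.

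For general payoffs, [7, Theorem 3] obtains weak convergence under an admissibility condition, which provides a way to reward agents who end up isolated. In our setting the scaffolding supplies that reward, and it also reveals all types.

**Theorem 4.** *Let $N$ be large.*

*a. If $1-\gamma\ge\rho_+$, the network remains empty almost surely in every Bayesian Nash equilibrium.*

*b. Let $1-\gamma\le\rho_-$ and let monitoring be complete. Let $r$ assign to each $\bar\theta$ a network that is self-enforcing at $\bar\theta$. Then some strategy profile is sequentially rational for all beliefs about types and converges weakly to $r(\bar\theta)$ for every $\bar\theta$. If each $r(\bar\theta)$ is strictly self-enforcing, the convergence can be made strong.*

**Proof.** Conditional on $\bar\theta$, any strategy profile induces a plan. By Theorem 1, ex ante welfare is negative if a link forms with positive probability. Each agent can secure zero, which proves (a).

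For (b), use $s^K$ with target $r(\bar\theta)$. Stages 1 and 2 and the punishments do not depend on the target. Play reaches stage 3 only after stage 1 has been completed as prescribed. Since $\phi(t)\in S_t$, every pair has by then been linked, and every agent knows $\bar\theta$. So after every history each agent has the information needed to follow $s^K$.

Take $K=\infty$ for weak convergence. In the strict case take one finite $K$ that works for all the finitely many type vectors. By the proof of Theorem 2, for each $\bar\theta$ no agent gains from deviating after any history, even if she knows $\bar\theta$. Hence she does not gain under any belief. Convergence follows as before. ∎

## 8 Conclusion

We have determined, to first order, the patience needed to build a network in a large connections model in which no link pays for itself. With comparable meeting probabilities and complete monitoring, the critical discount rate is $\kappa\lambda\ln N$. It is the same for a planner, for self-interested agents, and for agents whose types are revealed by linking. Attaining it requires links that do not belong to the final network.

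The results are asymptotic, and the term $3\ln\ln N$ is small relative to $\kappa\ln N$ only in extremely large populations. We have not determined what happens between $\rho_-$ and $\rho_+$, where the planner's threshold and the equilibrium threshold may differ. Two further questions remain open: whether every self-enforcing network can be reached in polynomial expected time near the threshold, and what replaces $\lambda$ when most pairs of agents never meet.
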